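# A short proof of the graphoid properties of epistemic irrelevance

Claude

*Autonomous unpublished manuscript*

This paper gives a shorter proof of Cozman and Walley's theorem on epistemic irrelevance, for coherent lower previsions and variables with finitely many values. Four graphoid properties follow directly from the definition. The other three require, as in the original theorem, that the values of one variable have positive conditional lower probability. We reduce all three to a single equation, using only super-linearity and the generalized Bayes rule. One model for three coins, in which every outcome has positive lower probability, refutes the twenty remaining versions of the graphoid axioms.

**Keywords:** coherent lower prevision, credal set, epistemic irrelevance, generalized Bayes rule, graphoid axioms

## 1. Introduction

The aim of this paper is to simplify the proof that determines which graphoid axioms hold for epistemic irrelevance between variables with finitely many values. The result is due to Cozman and Walley [5]. Their Theorem 1 establishes seven properties, three of them under a positivity assumption, and their five examples exclude the other versions of the axioms. We prove the theorem under the same hypotheses, starting from the definition of coherence, and then obtain the exclusions from one example.

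Epistemic irrelevance was introduced by Walley [13], and its graphoid properties for closed convex credal sets were first examined in [1]. Related questions have been studied for sets of desirable gambles [8], full conditional measures [4] and regular conditioning [3]. Those three papers use other models or other definitions of irrelevance. The simplest proof we know of the theorem in its full generality is the one in [5].

The main step of that proof is reverse decomposition. It bounds a conditional lower prevision by a minimum of finer ones, applies an inequality for iterated lower previsions, and finally uses positivity to turn equality of two iterated previsions into pointwise equality. We replace these three steps by the observation that two non-negative numbers with a non-positive sum are zero. For direct weak union we keep the idea of [5], but start from the finer conditioning event, so that positivity need not be transferred to a second conditional model. The four immediate properties are proved as in [5].

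The ingredients are familiar. The generalized Bayes rule is Walley's [13, section 6.4]. The equation we verify is of the kind studied under the name of factorization in [7], and finite unions of conditioning events are treated, for the independent natural extension, in [6, Proposition 20]. The observation about sums is the one which shows that an inessential super-additive game is additive [12].

## 2. Coherent lower previsions

Let $\Omega$ be the finite set of possible joint values of the variables under study. It need not be a product space. A *conditioning event* is a non-empty event that fixes the values of some of the variables. For each such event $A$ and each real function $f$ on $\Omega$, we are given a lower prevision $\underline E[f|A]$.[^1] We write $I_A$ for the indicator of $A$, put $\underline P(B|A)=\underline E[I_B|A]$, and define

$$G(f|A)=(f-\underline E[f|A])\,I_A .$$

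The lower previsions are *coherent* when

$$\max_{A_0\cup\dots\cup A_n}\Big[\sum_{i=1}^n s_i\,G(f_i|A_i)-s_0\,G(f_0|A_0)\Big]\ge 0 \tag{1}$$

for all $n\ge0$, numbers $s_i\ge 0$, functions $f_i$ and conditioning events $A_i$. This is Williams's form of the condition [10], which agrees with Walley's on finite spaces. Coherence is assumed throughout. Conditioning events may have probability zero.

Taking every $A_i$ equal to $A$ in (1) gives $\underline E[c|A]=c$ for constants $c$, and it also gives *super-linearity*: for $s_i\geq 0$,

$$f\ge\sum_i s_if_i\ \text{ on }A\quad\Longrightarrow\quad \underline E[f|A]\ge\sum_i s_i\,\underline E[f_i|A]. \tag{2}$$

In particular, $\underline E[f|A]$ depends only on the values of $f$ on $A$. We need one further standard fact, whose proof is included for completeness.

**Lemma 1 (generalized Bayes rule).** Let $A\subseteq C$ be conditioning events. The number $\lambda=\underline E[f|A]$ satisfies

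$$\underline E[(f-\lambda)I_A\,|\,C]=0. \tag{3}$$

If $\underline P(A|C)>0$, no other number does.

*Proof.* Put $g=G(f|A)$ and $\mu=\underline E[g|C]$. Then $G(f|A)-G(g|C)=\mu I_C$. Applying (1) to this difference and to its negative gives $\mu=0$. If $\lambda<\lambda'$ both satisfy (3), then (2), applied to $(f-\lambda)I_A=(f-\lambda')I_A+(\lambda'-\lambda)I_A$, gives $0\ge(\lambda'-\lambda)\underline P(A|C)$. □

The examples use *credal sets*, that is, non-empty sets $\mathcal M$ of probability distributions. When all members of $\mathcal M$ are strictly positive, $\underline E[f|A]=\inf_{P\in\mathcal M}E_P[f|A]$ is coherent. Indeed, if $P\in\mathcal M$ attains $\underline E[f_0|A_0]$ to within $\varepsilon$, the bracket in (1) has expectation at least $-s_0\varepsilon$ given $A_0\cup\dots\cup A_n$.

[^1]: This loses no generality, since coherent assessments on a smaller domain have a coherent extension [10, Proposition 1].

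## 3. Graphoid properties

We use the graphoid axioms [9] in the form adopted in [5].

- *Symmetry:* $(X\perp Y|Z)\Rightarrow(Y\perp X|Z)$.
- *Redundancy:* $(X\perp Y|X)$.
- *Decomposition:* $(X\perp(W,Y)|Z)\Rightarrow(X\perp Y|Z)$.
- *Weak union:* $(X\perp(W,Y)|Z)\Rightarrow(X\perp W|(Y,Z))$.
- *Contraction:* $(X\perp Y|Z)\ \&\ (X\perp W|(Y,Z))\Rightarrow(X\perp(W,Y)|Z)$.
- *Intersection:* $(X\perp W|(Y,Z))\ \&\ (X\perp Y|(W,Z))\Rightarrow(X\perp(W,Y)|Z)$, provided that, for each value of $Z$, the possible values of $(W,Y)$ form a product set.

A *version* of one of the last five axioms is obtained by exchanging the two sides of $\perp$ in some of its statements. The *direct* version makes no exchange, the *reverse* version makes every exchange, and we call the others *mixed*. Counting symmetry once, there are $1+2+4+4+8+8=27$ versions.

## 4. Epistemic irrelevance

We abbreviate $\underline E[f|Y=y,Z=z]$ to $\underline E[f|y,z]$, and write $I_y$ for the indicator of $\{Y=y\}$. The variable $Y$ is *epistemically irrelevant* to $X$ given $Z$, written $(Y\text{ IR }X|Z)$, if

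$$\underline E[f|y,z]=\underline E[f|z]$$

for every function $f$ of $X$ and every possible pair $(y,z)$. A constant $Z$ is dropped from the notation. The *positivity assumption* is

$$\underline P(Y=y|Z=z)>0\quad\text{for every possible }(y,z). \tag{4}$$

It places no condition on $W$ or $X$.

**Theorem 1 (Cozman and Walley).** For coherent lower previsions and any variables $W,X,Y,Z$ with finitely many values, the following hold.

- *Direct redundancy (DR):* $(X\text{ IR }Y|X)$.
- *Reverse redundancy (RR):* $(Y\text{ IR }X|X)$.
- *Direct decomposition (DD):* $(X\text{ IR }(W,Y)|Z)\Rightarrow(X\text{ IR }Y|Z)$.
- *Reverse contraction (RC):* $(Y\text{ IR }X|Z)\ \&\ (W\text{ IR }X|(Y,Z))\Rightarrow((W,Y)\text{ IR }X|Z)$.

If (4) holds, then so do the following.

- *Reverse decomposition (RD):* $((W,Y)\text{ IR }X|Z)\Rightarrow(Y\text{ IR }X|Z)$.
- *Direct weak union (DWU):* $(X\text{ IR }(W,Y)|Z)\Rightarrow(X\text{ IR }W|(Y,Z))$.
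- *Reverse weak union (RWU):* $((W,Y)\text{ IR }X|Z)\Rightarrow(W\text{ IR }X|(Y,Z))$.

*Proof.*

**DR, RR, DD, RC:** In DR the two conditioning events coincide. In RR both lower previsions of $f(X)$ equal $f(x)$. DD holds because functions of $Y$ are functions of $(W,Y)$. The premises of RC give $\underline E[f|w,y,z]=\underline E[f|y,z]=\underline E[f|z]$ for functions $f$ of $X$.

For the other properties, fix a possible pair $(y,z)$. By (4) and Lemma 1, we can prove that $\underline E[f|y,z]=\lambda$ by checking that

$$\underline E[(f-\lambda)I_y\,|\,z]=0. \tag{5}$$

**DWU:** Let $f$ be a function of $W$, let $(x,y,z)$ be possible, and take $\lambda=\underline E[f|x,y,z]$. As $(f-\lambda)I_y$ is a function of $(W,Y)$, the premise and (3) give

$$\underline E[(f-\lambda)I_y|z]=\underline E[(f-\lambda)I_y|x,z]=0 .$$

This is (5).

**RD, RWU:** Let $f$ be a function of $X$, and take $\lambda=\underline E[f|z]$. The values of $(W,Y)$ partition $\{Z=z\}$ into non-empty cells $A$. The premise says that $\underline E[f|A]=\lambda$ for each cell, so $\underline E[(f-\lambda)I_A|z]=0$ by (3). Summing by (2) over the cells with $Y=y$, and separately over the others, shows that both terms on the left of

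$$\underline E[(f-\lambda)I_y|z]+\underline E[(f-\lambda)(1-I_y)|z]\ \le\ \underline E[f-\lambda|z]=0$$

are non-negative. The displayed inequality is (2) again. Both terms therefore vanish, and (5) holds. Hence $\underline E[f|y,z]$ equals the common value $\lambda$ of $\underline E[f|z]$ and $\underline E[f|w,y,z]$, which proves RD and RWU. □

## 5. Epistemic independence

Write $(X\text{ IN }Y|Z)$, for *epistemic independence*, when both $(X\text{ IR }Y|Z)$ and $(Y\text{ IR }X|Z)$ hold. As in [5, Theorem 3], its properties come from pairing those of Theorem 1.

**Corollary 1.** In the setting of Theorem 1, epistemic independence satisfies symmetry and redundancy. Under (4), it satisfies decomposition and weak union.

*Proof.* Symmetry is part of the definition. For the other three, combine DR with RR, DD with RD, and DWU with RWU. □

## 6. Examples

The examples show that Theorem 1 and Corollary 1 omit no valid version of the axioms, and that Theorem 1 needs its positivity assumption.

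- In Example 1 every outcome has positive lower probability. Epistemic irrelevance violates all twenty versions not listed in Theorem 1, and epistemic independence violates contraction and intersection.
- Without (4), RD and RWU fail in Example 2, and DWU fails in Example 3.

In each example $Z$ is constant and $(W,X,Y)$ ranges over $\{-1,1\}^3$.

**Example 1.** Let $\mathcal M$ consist of the eight distributions

$$P_c(w,x,y)=\frac{2+c}{16},\qquad c\in\{\pm w,\ \pm y,\ \pm xw,\ \pm xy\}.$$

Thus $X$ is a fair coin, and one of $W,Y$ is an unrelated fair coin. The remaining coin favours one face with probability $3/4$, and that face is an unknown function of $X$. Every outcome has lower probability $1/16$.

Let $S$ be one of the three variables, and fix values $t$ for a possibly empty set $T$ of the others. Writing $\langle\cdot\rangle$ for the uniform average over the variables outside $T$, we have

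$$E_{P_c}[S|t]=\frac{\langle Sc\rangle}{2+\langle c\rangle}.$$

A product of distinct variables averages to zero unless all its factors are in $T$. So this mean is $\pm1/2$ if $c$ is $\pm S$ times a product, possibly empty, of variables in $T$, and it is zero otherwise. Such a $c$ is available, with both signs, except when $S=X$ and $T$ is empty. Consequently

$$\underline E[a+bS\,|\,t]=a-|b|/2,\qquad\text{with the sole exception}\qquad \underline E[a+bX]=a .$$

Every function of $S$ has the form $a+bS$. It follows that *all statements $(U\text{ IR }S)$ and $(U\text{ IR }S|V)$, with $(S,U,V)$ a permutation of $(W,X,Y)$, are true except $(W\text{ IR }X)$ and $(Y\text{ IR }X)$*. The same formulas show that $((W,Y)\text{ IR }X)$ is false, and DD shows that $(Y\text{ IR }(X,W))$ is false. We can now read off the violations.

| True | False | Versions refuted |
|---|---|---|
| $(X\text{ IR }Y)$ | $(Y\text{ IR }X)$ | symmetry |
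| $(Y\text{ IN }W)$, $(Y\text{ IN }X\mid W)$ | $(Y\text{ IR }(X,W))$ | four of contraction |
| $(Y\text{ IN }X\mid W)$, $(Y\text{ IN }W\mid X)$ | $(Y\text{ IR }(X,W))$ | four of intersection |
| $(X\text{ IN }W\mid Y)$, $(X\text{ IN }Y\mid W)$ | $((W,Y)\text{ IR }X)$ | the other four of intersection |

The second and third rows also refute contraction and intersection for epistemic independence.

Seven mixed versions remain. Each of them implies symmetry of unconditional irrelevance, so each fails by the first row. To see this, note that a constant is irrelevant to every variable, and every variable is irrelevant to a constant. Taking $W$ constant turns the two mixed versions of decomposition into symmetry. Taking $Y$ constant does the same for the two mixed versions of weak union. The three remaining versions of contraction have conclusion $((W,Y)\text{ IR }X)$ and at least one of the premises $(X\text{ IR }Y)$ and $(X\text{ IR }W|Y)$. Take $W$ constant in the first case and $Y$ constant in the second.[^2]

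[^2]: The mechanism in this example is dilation [11], as in Examples 4 and 5 of [5]. The counterexample to contraction for independence in [5] involves zero lower probabilities. A failure of a contraction condition with positive probabilities, on four variables, appears in [2].

**Example 2.** Let $\mathcal M$ contain all strictly positive distributions with $P(X=1|Y=1)=1/2$. For each $(w,y)$, the probability $P(X=1|w,y)$ takes every value in $(0,1)$. When $y=1$, this is achieved by making $W$ fair given $Y=1$ and assigning complementary probabilities to $X=1$ for the two values of $W$. The probability $P(X=1)$ also takes every value in $(0,1)$, since $P(Y=1)$ can be arbitrarily small. Hence $((W,Y)\text{ IR }X)$. Given $Y=1$ alone, however, $X$ is a fair coin, so $(Y\text{ IR }X)$ and $(W\text{ IR }X|Y)$ are both false.

**Example 3.** Failures of weak union on null events are studied in [4], and the following is a small instance. Under $P_\varepsilon$, let $X$ be fair and stochastically independent of $Y$, with $P_\varepsilon(Y=1)=\varepsilon$. Given $(x,y)$, let $W$ be fair if $y=-1$, and equal to $x$ with probability $3/4$ if $y=1$. Put $\underline E[f|A]=\lim_{\varepsilon\downarrow0}E_{P_\varepsilon}[f|A]$. These limits exist because the expectations are bounded rational functions of $\varepsilon$, and (1) is preserved in the limit.

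In the limit, $Y=-1$ with probability one and $W$ is fair, whether or not $X$ is observed. So $(X\text{ IR }(W,Y))$. But $\underline E[W|X=x,Y=1]=x/2$ and $\underline E[W|Y=1]=0$, so $(X\text{ IR }W|Y)$ is false.

## 7. Conclusion

The three non-trivial properties in Theorem 1 are all instances of equation (5). Direct weak union obtains it from the premise, while reverse decomposition and reverse weak union obtain it by summing over cells. Positivity is used at a single point, to identify the solution of that equation. Together with Example 1, this settles all 27 versions of the graphoid axioms for variables with finitely many values under the positivity assumption. As in [5], we make no claim that the seven valid properties completely axiomatize epistemic irrelevance.
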